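# Imputing without the Mask: A Phase Transition for the MisGAN Imputer

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative imputers aim to sample the missing entries of a data vector from their conditional distribution. The imputer of MisGAN replaces these entries with noise and applies a network that is not told which entries were replaced. We ask for which data distributions such an imputer can be correct. For Markov random fields on a lattice, the answer depends on the probability $\delta$ that a noise value is also a possible data value. Up to a critical value $\delta^*$, one imputer is exactly correct for all masks, although the mask cannot be recovered from its input. Beyond $\delta^*$, every imputer makes a constant error per pixel under dropout at any rate. We prove that $\delta^*>0$ if and only if the field has strong spatial mixing. For the Ising model, this means precisely that the temperature is above the critical temperature. For small $\delta$, our imputer is explicit and runs in linear expected time.

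## 1 Introduction

An incomplete example consists of a data vector $\mathbf x\in\mathbb R^n$ and a mask $\mathbf m\in\{0,1\}^n$ marking its observed entries. Imputation asks for a sample from $p(\mathbf x_{\rm mis}\mid\mathbf x_{\rm obs})$. Many neural imputers, such as GAIN (Yoon et al., 2018), take the mask as an input. With unlimited capacity they can represent every conditional distribution.

MisGAN (Li et al., 2019) is built differently. It draws a noise vector $\boldsymbol\omega$ and returns

$$G_i(\mathbf x,\mathbf m,\boldsymbol\omega)=\mathbf x\odot\mathbf m+\widehat G(\mathbf x\odot\mathbf m+\boldsymbol\omega\odot\bar{\mathbf m})\odot\bar{\mathbf m},\tag{1}$$

where $\bar{\mathbf m}=\mathbf 1-\mathbf m$. The network $\widehat G$ sees one vector in which data and noise are mixed, and it has no other source of randomness. We call such an imputer *blind*.

Li et al. prove that hiding the mask from their data discriminator does not affect identifiability. They do not study the effect of hiding it from $\widehat G$. When noise can resemble data, a blind imputer has to condition on a set of entries that it cannot identify. However, it only has to be correct on average over the noise.

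This paper determines when that is possible for Markov random fields, the classical probabilistic models of images. Exact blind imputation tolerates a fixed positive overlap between noise and data, at all image sizes, if and only if the field has strong spatial mixing. This adds a condition about missing data to the equivalent forms of complete analyticity found by Dobrushin and Shlosman (1987) and Stroock and Zegarlinski (1992).

The closest results on missing data concern prediction. Josse et al. (2019) and Le Morvan et al. (2021) show that a predictor applied to filled-in data can be Bayes optimal. Their reason is that the mask can almost surely be read off the filled-in vector, which corresponds to zero overlap here. Spatial correlations have also been related to the accuracy of masked diffusions with a finite window (arXiv:2612.06473), where the mask is visible. We know of no earlier characterization of conditional sampling with an unrecoverable mask.

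Our proofs draw on the theory of spin systems. The lower bound uses the random pinning behind the field dynamics of X. Chen et al. (2021) to derive spectral independence (Anari et al., 2020). The construction requires a partition function with negative activity to be positive, as in Scott and Sokal (2005). Zero-freeness has recently been derived from probabilistic mixing arguments (Liu et al., 2024; Shao and Shi, 2026), but our partition function is of a different kind: its weights are reciprocals of marginal probabilities. We control it by combining the recursion of Anand and Jerrum (2022) with equations of Kirkwood–Salsburg type (Ruelle, 1969).

## 2 Blind imputation: a model of the MisGAN imputer

**Data.** Let $\mathcal P$ be a set of $q\ge2$ labels. A *field* is a translation-invariant family $\Phi=(\Phi_A)$ of real functions of the labels on $A\subset\mathbb Z^d$, where $\Phi_A=0$ unless $A$ has $\ell_\infty$-diameter at most a fixed integer $R\ge1$. For a set $V$ of $n$ pixels and labels $\xi$ outside $V$, the labels $X\in\mathcal P^V$ follow the Gibbs distribution

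$$p(X)=p_V^\xi(X)\propto\exp\Big(-\sum_{A\cap V\neq\emptyset}\Phi_A(X,\xi)\Big).$$

Conditioning on some labels gives another distribution of this form. Let $b>0$ be the smallest probability of a label given all other labels. It bounds from below every conditional probability of an unobserved label.

Two pixels are neighbors if their $\ell_\infty$-distance is at most $R$. From now on distances refer to this graph. Its degree is $\Delta$, and its balls and spheres are $B_r$ and $S_r$.

**Noise.** Fix disjoint intervals $I_a\subset[0,1)$, $a\in\mathcal P$, of length $\theta=\delta/q$. Given $X$, the pixel values $x_j$ are independent and uniform on $I_{X_j}$. The noise is uniform on $[0,1)^V$. The *overlap* $\delta\in(0,1]$ is therefore the probability that a noise value looks like data.

For every $\delta>0$, the mask is hidden. Suppose each pixel is independently missing with probability $\rho\in(0,1)$, which we call *dropout*. Given the whole input of $\widehat G$, a pixel that looks like data has odds of being missing between $\rho\theta/(1-\rho)$ and $\rho\theta/((1-\rho)b)$.

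**Error.** We allow $\widehat G$ to be any measurable map. It is *exact* if (1) has law $p(\cdot\mid\mathbf x_{\rm obs})$ for every mask and every possible $\mathbf x_{\rm obs}$. Its error under dropout is

$$\mathcal E_\rho(\widehat G)=\frac1n\,\mathbb E\,W_1\big(\mathrm{Law}(G_i\mid\mathbf x_{\rm obs},\mathbf m),\ p(\cdot\mid\mathbf x_{\rm obs})\big),$$

where $W_1$ is the Wasserstein distance with $\ell_1$ cost.

**Kernels.** It is convenient to work with labels alone. A *partial image* is an element $s\in(\mathcal P\cup\{*\})^V$, where $*$ means missing. We write $|s|$ for the number of observed entries, $s\succeq y$ if $s$ extends $y$, and $\varnothing$ for the image of stars. Setting entry $j$ of $s$ to $c$ gives $s^{j\to c}$.

The noise acts as a channel $N_\delta$ on partial images. It keeps observed labels. Independently for each star, it keeps the star with probability $1-\delta$ and otherwise substitutes a uniform label.

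A *kernel* $K$ assigns a distribution on $\mathcal P^V$ to each partial image. Draw $Y\sim N_\delta(s,\cdot)$ and $Z\sim K(Y,\cdot)$, and fill the stars of $s$ from $Z$. We denote the law of the result by $K[s]$, and call $K$ *exact* if $K[s]=p(\cdot\mid s)$ for all $s$. Appendix A shows how to pass between kernels and maps $\widehat G$.

## 3 Theoretical results

We consider two questions: i) How does the best achievable error depend on the overlap? ii) Which fields tolerate any overlap at all? The first has an all-or-nothing answer, proved in Appendix A.

**Theorem 1.** *Every field has a critical overlap $\delta^*=\delta^*(\Phi)\in[0,1]$ with the following properties.*

1. *If $\delta\le\delta^*$, every $p_V^\xi$ has an exact blind imputer.*
2. *If $\delta>\delta^*$ and $\rho\in(0,1)$, there is $c>0$ such that $\mathcal E_\rho(\widehat G)\ge c$ for every sufficiently large cube $V$, every $\xi$ and every $\widehat G$.*

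In particular, the threshold does not depend on the missing rate.

To answer the second question, let $\psi(r)$ be the supremum of the total variation distance between the laws of $X_j$ under $p_V^\xi$ and $p_V^{\xi'}$. The supremum is over all finite $V$, all $j\in V$, and all $\xi,\xi'$ that differ only at distance at least $r$ from $j$. The field has *strong spatial mixing* if $\psi(r)$ decays exponentially. Our main result is proved in Appendix C.

**Theorem 2.** *$\delta^*>0$ if and only if the field has strong spatial mixing.*

The necessity comes from an inequality that needs neither a lattice nor the Markov property. We write $\operatorname{osc}f=\max f-\min f$. The proof is in Appendix B.

**Theorem 3.** *Let the labels have any distribution $p$ on $\mathcal P^n$. Suppose a blind imputer is within total variation distance $\varepsilon<1/2$ of the true conditional distribution for every possible observation. Then for every $s$ with $p(s)>0$ and all $f_j:\mathcal P\to\mathbb R$,*

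$$\operatorname{Var}\Big(\sum_jf_j(X_j)\ \Big|\ s\Big)\le\frac{64}{\theta(1-2\varepsilon)^4}\sum_j(\operatorname{osc}f_j)^2 .\tag{2}$$

The idea is that a small multiple of $\sqrt{\theta n}$ scattered observations cannot be told apart from noise. A blind imputer can only be accurate if such observations have little effect on the image.

The proof of Theorem 2 uses only the existence of a uniform constant in (2). It therefore also shows that, without strong spatial mixing, every blind imputer on a large cube has total variation error at least $1/2-o(1)$ on some observation.

At the other extreme, weakly dependent fields tolerate almost complete overlap. For binary fields they never tolerate complete overlap. Appendix D proves both statements.

**Theorem 4.** *For every field, $\delta^*(t\Phi)\to1$ as $t\to0$. For $q=2$, we have $\delta^*=1$ if and only if the labels are independent.*

## 4 An exact blind imputer

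For $\delta<1$, the channel $N_\delta$ is invertible as a matrix. At one pixel, its inverse fixes each label, and sends $*$ to $*$ with weight $1/(1-\delta)$ and to each label with weight $-\theta/(1-\delta)$. Applying the inverse to the true conditional distributions gives

$$K(y,z)=(1-\delta)^{|y|-n}\sum_{s\succeq y}(-\theta)^{|s|-|y|}\,p(z\mid s).\tag{3}$$

The rows of $K$ sum to one, and $(N_\delta K)(s,\cdot)=p(\cdot\mid s)$. Thus $K$ is an exact kernel *provided it is non-negative*. It vanishes unless $z\succeq y$, and in that case it is a positive multiple of

$$\sum_{A\subset\{j:\,y_j=*\}}\frac{(-\theta)^{|A|}}{p(z_A\mid y)}.$$

This alternating sum has exponentially many terms. Appendix C shows that, under strong spatial mixing, it is positive for a range of $\delta$ that does not shrink with $n$.

The resulting imputer keeps every label that looks like data, including those produced by noise. It compensates at the pixels that it knows are missing.

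For example, take two uniform signs with correlation $\gamma$. If one entry of $y$ is a star, (3) uses the inflated correlation $\gamma/(1-\delta)$. This makes up for the occasions on which noise is mistaken for data. If both entries are stars, it uses the correlation $\gamma(1-2\delta)/(1-\delta)^2$.

The sum (3) never has to be evaluated, as we show in Appendix E.

**Theorem 5.** *Under strong spatial mixing, there is $\delta_0>0$ such that for $\delta\le\delta_0$ and all $V,\xi,y$, the distribution $K(y,\cdot)$ in (3) can be sampled exactly in expected time $O(n)$. Real arithmetic and uniform random numbers are counted at unit cost.*

## 5 The Ising model

Consider labels $\pm1$ on $\mathbb Z^d$, $d\ge2$, with $p(X)\propto\exp(\beta\sum X_iX_j)$, where the sum is over lattice edges. Let $\beta_c$ be the critical inverse temperature. For $\beta<\beta_c$, let $\chi(\beta)=\sum_j\mathbb E[X_0X_j]$ be the infinite-volume susceptibility.

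**Corollary 1.** *We have $0<\delta^*<1$ for $0<\beta<\beta_c$, and $\delta^*=0$ for $\beta\ge\beta_c$. Moreover, $\delta^*\to1$ as $\beta\to0$, and $\delta^*\le512/\chi(\beta)\to0$ as $\beta\uparrow\beta_c$.*

*Proof.* Ding et al. (2023, Corollary 1.8) prove the following for $\beta<\beta_c$. Flipping one boundary spin at distance $r$ from $j$ changes the law of $X_j$ by at most $Ce^{-cr}$, uniformly over finite $V$ and boundary conditions. Summing over boundary spins gives strong spatial mixing.

For $\beta\ge\beta_c$, the mean of the central spin of a cube with plus boundary does not decay exponentially in the side length. Also, $\chi(\beta)\to\infty$ as $\beta\uparrow\beta_c$ (Simon, 1980; Aizenman et al., 1987).

Theorems 2 and 4 now give everything except the bound by $\chi$. For that, (2) with $\varepsilon=0$ gives $\operatorname{Var}(\sum_{j\in A}X_j)\le512|A|/\delta^*$. Let $V$ increase to $\mathbb Z^d$, and then let $A$ increase along cubes. ∎

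## 6 Discussion and future work

Hiding the mask from the imputer costs nothing when the field mixes strongly and the overlap is small. Otherwise, whenever $\delta>\delta^*$, no increase in capacity removes the error. For binary fields this includes every dependent field once the noise stays within the range of the data.

These results concern what the architecture (1) can represent. They do not say which imputer adversarial training finds, or how large a network has to be. The constant in Theorem 1 comes from compactness and is not explicit. The exact rate at which $\delta^*$ vanishes at $\beta_c$ remains open, as does the characterization on graphs of exponential growth.

## A Proof of Theorem 1

Let $W_H$ be the Wasserstein distance for the Hamming metric on labels. For a kernel $K$, put $\bar{\mathcal E}_\rho(K)=n^{-1}\mathbb E\,W_H(K[s],p(\cdot\mid s))$, where $s$ is obtained from $X\sim p$ by dropout.

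**Proposition 1.** *An exact kernel yields an exact $\widehat G$. Conversely, every $\widehat G$ yields a kernel $K$ whose worst-case total variation error is no larger, and which satisfies $\bar{\mathcal E}_\rho(K)\le(8\mathcal E_\rho(\widehat G)/\theta)^{1/2}$.*

*Proof.* Let $I_*$ be the rest of $[0,1)$. For an input $\mathbf v$ of $\widehat G$, define $y_j$ by $v_j\in I_{y_j}$, and let $u_j$ be the fraction of $I_{y_j}$ lying to the left of $v_j$.

If some pixel is missing, then $\sum_ju_j\bmod1$ is uniform given $y$ and $\mathbf x_{\rm obs}$. Using this number as a seed, $\widehat G$ draws $Z\sim K(y,\cdot)$ and independent uniform points of the intervals $I_{Z_j}$. This proves the first claim.

Conversely, give label $a$ to the points of $I_a$, and a fixed label to all other real numbers. Let $K(y,\cdot)$ be the law of the labels of $\widehat G(\mathbf v)$ for $\mathbf v$ uniform on $\prod_jI_{y_j}$. Rows with a star are arbitrary if $\delta=1$. Then $K[s]$ is the law of the imputed labels given $s$. The claim on total variation follows by convexity.

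In any coupling, an imputed label can differ from the true label only if the two values differ by at least $t$, or the true value is within $t$ of an endpoint of its interval. Hence $\bar{\mathcal E}_\rho(K)\le\mathcal E_\rho(\widehat G)/t+2t/\theta$. Optimize over $t>0$. ∎

Let $\mathcal D$ be the set of $\delta\in[0,1]$ at which every $p_V^\xi$ has an exact kernel. It contains $0$. It is closed because the kernels on each $V$ form a compact set.

If $\delta'<\delta$, then $N_\delta=N_{\delta'}N_{\delta''}$ with $1-\delta=(1-\delta')(1-\delta'')$. So if $K$ is exact at $\delta$, then $N_{\delta''}K$ is exact at $\delta'$. Therefore $\mathcal D=[0,\delta^*]$ for some $\delta^*$, and Proposition 1 gives part 1.

Now let $\delta>\delta^*$. Some $p_\Lambda^{\xi_0}$ has no exact kernel. By compactness, there is $c_0>0$ such that every kernel for it has total variation error at least $c_0$ at some partial image. Let $\partial\Lambda$ be the set of outside neighbors of $\Lambda$. A large cube contains at least $c_1n$ disjoint translates of $\Lambda\cup\partial\Lambda$, where $c_1>0$.

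Fix a kernel $K$ on the cube and one translate, which we identify with $\Lambda\cup\partial\Lambda$. Put $c_2=\rho(1-\rho)b$. With probability at least $c_2^{|\partial\Lambda|}$, the partial image $s$ equals $\xi_0$ on $\partial\Lambda$. Condition on any value of $s$ outside $\Lambda$ with this property.

Averaging $K$ over the noise outside $\Lambda$ and restricting its output to $\Lambda$ gives a kernel on $\Lambda$. By the Markov property, its target is $p_\Lambda^{\xi_0}(\cdot\mid s_\Lambda)$. It thus has error at least $c_0$ for some value of $s_\Lambda$, and this value has conditional probability at least $c_2^{|\Lambda|}$.

Finally, $W_H$ is at least the sum of the total variation distances on disjoint blocks. Hence $\bar{\mathcal E}_\rho(K)\ge c_0c_1c_2^{|\Lambda|+|\partial\Lambda|}$, and Proposition 1 gives part 2. ∎

## B Proof of Theorem 3

By Proposition 1 we have a kernel $K$ with error at most $\varepsilon$. Fixing the observed entries of $s$ gives such a kernel for $p(\cdot\mid s)$, so we may assume $s=\varnothing$.

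Put $f=\sum_jf_j(X_j)$, $\kappa=1-2\varepsilon$ and $\sigma^2=\sum_j(\operatorname{osc}f_j)^2$. The case $\sigma=0$ is trivial, and otherwise we rescale so that $\sigma=\kappa\sqrt\theta/4$. Let $p_\pm\propto pe^{\pm f}$.

Draw $X\sim p_+$, and reveal each pixel independently with probability

$$t_j=1-e^{-(f_j(X_j)-\min f_j)}\le\operatorname{osc}f_j .$$

Call the resulting partial image $s$. The joint probability of $(X,s)$ is proportional to

$$p(X)\,\mathbf 1\{X\succeq s\}\prod_{j:\,s_j\ne*}\big(e^{f_j(s_j)-\min f_j}-1\big).$$

Thus $X$ has law $p(\cdot\mid s)$ given $s$. Run the imputer on $s$, producing $Y$, $Z$ and the completed image $\widehat X$. We make three observations.

- The law of $\widehat X$ is within $\varepsilon$ of $p_+$ in total variation.
- Since $\widehat X$ and $Z$ differ only at revealed pixels, $\mathbb E|f(\widehat X)-f(Z)|\le\sigma^2$.
- Given $X$, the $Y_j$ are independent with laws $(1-t_j)\nu+t_j\mathbf 1_{X_j}$, where $\nu$ is the channel output on a star. The $\chi^2$-divergence of this law from $\nu$ is at most $t_j^2/\theta$. By Pinsker's inequality and convexity, the law of $Y$ is within $\sigma/\sqrt{2\theta}$ of $\nu^{\otimes n}$.

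Let $Z_0$ be the output of $K$ on an input with law $\nu^{\otimes n}$. For every $\frac12$-Lipschitz $\varphi:\mathbb R\to[0,1]$, these observations give

$$|\mathbb E_{p_+}\varphi(f)-\mathbb E\varphi(f(Z_0))|\le\varepsilon+\sigma^2/2+\sigma/\sqrt{2\theta}.$$

The same holds for $p_-$, with the same $Z_0$. Hence

$$\mathbb E_{p_+}\varphi(f)-\mathbb E_{p_-}\varphi(f)\le2\varepsilon+\sigma^2+\sigma\sqrt{2/\theta}\le1-\kappa/2 .$$

Choose $\varphi(f)=p_+/(p_++p_-)$ on the support of $p$. This is a shifted logistic function of $2f$, so it is $\frac12$-Lipschitz in $f$. The left side becomes

$$1-\sum\frac{2p_+p_-}{p_++p_-}\ \ge\ 1-\sum\sqrt{p_+p_-}\ =\ 1-(\mathbb E_pe^f\,\mathbb E_pe^{-f})^{-1/2}.$$

If $f'$ is an independent copy of $f$ under $p$, then $\mathbb Ee^f\,\mathbb Ee^{-f}=\mathbb E\cosh(f-f')\ge1+\operatorname{Var}f$. Therefore $\operatorname{Var}f\le4/\kappa^2=64\sigma^2/(\theta\kappa^4)$. ∎

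## C Proof of Theorem 2

### C.1 Necessity

If $\delta^*>0$, then (2) holds with one constant for all $p_V^\xi$. Necessity thus follows from the next proposition. Its proof assembles known arguments (Z. Chen et al., 2021; Y. Chen and Eldan, 2022), and we include it for completeness.

**Proposition 2.** *Suppose $\operatorname{Var}\sum_jf_j(X_j)\le C\sum_j(\operatorname{osc}f_j)^2$ for all $p_V^\xi$ and all $f_j$. Then the field has strong spatial mixing.*

*Proof.* For a function $g$ of $X$, take $f_j=\mathbb E[g\mid X_j]$. Then $\sum_j\operatorname{Var}f_j=\operatorname{Cov}(g,\sum_jf_j)$ and $(\operatorname{osc}f_j)^2\le(2/b)\operatorname{Var}f_j$. By Cauchy–Schwarz,

$$\sum_j\operatorname{Var}\mathbb E[g\mid X_j]\le\eta\operatorname{Var}g,\qquad\eta=2C/b.\tag{4}$$

For $U\subset V$, put $F(U)=\mathbb E\operatorname{Var}(g\mid X_{V\setminus U})$. Let $v(t)=\mathbb EF(U)$ when $U$ contains each pixel independently with probability $t$. Applying (4) conditionally on $X_{V\setminus U}$ gives

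$$tv'(t)=\mathbb E\sum_{j\in U}\big(F(U)-F(U\setminus j)\big)\le\eta v(t).$$

Hence $t^\eta\operatorname{Var}g\le v(t)$. We fix $t=1/(2\Delta)$.

Center all balls at a pixel $j\in V$, and fix $E\subset\mathcal P$. Let $g_r=\Pr(X_j\in E\mid X_{V\setminus B_{r-1}})$ and $a_r=\operatorname{Var}g_r$. The function $g_r$ depends only on the labels in $S_r$, and $a_r$ is non-increasing.

Apply the preceding bound to $g=g_r$. Let $U'$ be the union of the connected components of $U$ that meet $S_r$. The Markov property gives $F(U)=F(U')$. If $U'\subset B_{r+\ell-1}$, then $F(U')\le a_r-a_{r+\ell}$. Otherwise $U$ contains a self-avoiding path of $\ell$ steps starting in $S_r$, which has probability at most $|S_r|2^{-\ell}$. Thus

$$t^\eta a_r\le a_r-a_{r+\ell}+|S_r|2^{-\ell}a_r .$$

For some $\ell=O(\log(r+1))$ we obtain $a_{r+\ell}\le(1-t^\eta/2)a_r$. So the supremum $\bar a_r$ of $a_r$ over $V,\xi,j,E$ decays faster than every power of $r$.

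To bound $\psi(r)$, we may condition on all labels outside $B_{r-1}$, and so assume $V\subset B_{r-1}$. Change the boundary labels on $S_r$ one at a time. For a change at $k$, apply the variance bound in the volume $V\cup\{k\}$. There $g_r$ is a function of $X_k$ with oscillation at most $\sqrt{2\bar a_r/b}$. Hence $\psi(r)\le|S_r|\sqrt{2\bar a_r/b}$, and $|S_r|\psi(r)<1$ for some $r$.

Finally, suppose two boundary conditions differ only at distance at least $r+\ell$ from $j$. Couple the labels in $S_r\cap V$ one at a time. They disagree with probability at most $|S_r|\psi(\ell)$, and a disagreement changes the law of $X_j$ by at most $\psi(r)$. Therefore $\psi(r+\ell)\le|S_r|\psi(r)\psi(\ell)$, which gives exponential decay. ∎

Every $p_\Lambda^{\xi}$ is, up to translation, a conditional distribution on every large cube. This justifies the remark after Theorem 3.

### C.2 Sufficiency

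We must show that (3) is non-negative. Since $p(\cdot\mid y)$ is again a Gibbs distribution, it suffices to treat $y=\varnothing$ for all $V$ and $\xi$.

Fix $\lambda>0$. The functions $e_\alpha(s)=\lambda^{-|\alpha|}\mathbf 1\{s\succeq\alpha\}$, indexed by partial images $\alpha$, form a basis of the functions of $s$. Let $|\cdot|_1$ be the sum of the absolute coefficients in this basis. For a vector of functions $g=(g_i)$, define

$$\|g\|=\max_\alpha\sum_i|g_ie_\alpha|_1 .$$

To expand $g_ie_\alpha$, fix the observed entries of $\alpha$ in $g_i$ and expand in the remaining entries. The coefficient of $e_\alpha$ is $g_i(\alpha)$, and every other coefficient is a constant times a positive power of $\lambda$. So $\|g\|$ is continuous in $\lambda$, and tends to $\max_s\sum_i|g_i(s)|$ as $\lambda\to0$. We also have

$$\|(f_ig_{ik})_{i,k}\|\le\|f\|\max_i\|(g_{ik})_k\|,\qquad\big\|(\mathbf 1\{s_j=c\})_{c\in\mathcal P\cup\{*\}}\big\|\le1+2q\lambda.\tag{5}$$

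The first bound follows by expanding twice. The second follows from $\mathbf 1\{s_j=*\}=1-\sum_a\mathbf 1\{s_j=a\}$.

Call $g=(g_a)_{a\in\mathcal P}$ a *marginal* if it arises as follows. Overwrite the entries of $s$ on a fixed set $A\ni j$ by fixed labels or stars, with a star at $j$. Then $g(s)$ is the law of $X_j$ given the result. Let $\Gamma=\Gamma(\lambda)\ge1$ be the largest norm of a marginal. For fixed $V$ there are finitely many marginals, so $\Gamma$ is continuous and $\Gamma(0+)=1$.

**Proposition 3.** *Under strong spatial mixing, there are $\lambda>0$ and $\zeta\in(0,b/4]$, independent of $V$ and $\xi$, such that $\Gamma\le1+\zeta$ and $(1+2q\lambda)(1+\zeta)\le1+b/2$.*

*Proof.* Choose $r$ such that $D=|S_r|$ satisfies $qD\psi(r)\le1/4$. Let $g$ be a marginal at $j$, and center the balls at $j$. Write

$$g=\sum_c\mathbf 1\{s_{(B_r\cap V)\setminus A}=c\}\,g^c,$$

where $g^c$ is the marginal in which these entries are also overwritten, by $c$.

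For a given $c$, let $J$ be the set of starred pixels of $S_r\cap V$. Let $Q(\sigma)$ be the law of $X_j$ when we also condition on $X_J=\sigma$. By the Markov property, $Q(\sigma)$ does not depend on $s$. Let $Q_0$ be the entrywise minimum of the $Q(\sigma)$. Its total mass is $1-\epsilon$ with $\epsilon\le q\psi(r)$. Following Anand and Jerrum (2022), write

$$g^c=Q_0+\sum_\sigma\big(Q(\sigma)-Q_0\big)\,\pi_\sigma,\tag{6}$$

where $\pi_\sigma(s)$ is the probability of $X_J=\sigma$ given the overwritten $s$.

By the chain rule, $\pi_\sigma$ is a product of components of at most $D$ marginals. So (5) gives $\|(\pi_\sigma)_\sigma\|\le\Gamma^D$, and $\|g^c\|\le1-\epsilon+\epsilon\Gamma^D$. Using (5) again,

$$\Gamma\le(1+2q\lambda)^{|B_r|}\big(1+q\psi(r)(\Gamma^D-1)\big).\tag{7}$$

Choose $\zeta\in(0,b/4]$ with $(1+\zeta)^D\le1+2D\zeta\le2$. Then choose $\lambda$ so small that $(1+2q\lambda)^{|B_r|}(1+\zeta/2)<1+\zeta$ and the last inequality of the proposition holds. By (7), $\Gamma$ cannot take the value $1+\zeta$ on $(0,\lambda]$. By continuity it stays below this value. ∎

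Fix $T\subset V$ and labels $z_T$. Define

$$w(s)=(-\theta)^{|s|}p(z_T\mid s),\qquad L(g)=\sum_sw(s)g(s).$$

The mass that (3) gives to $\{Z_T=z_T\}$ at $y=\varnothing$ is $(1-\delta)^{-n}L(1)$.

**Proposition 4.** *Suppose $\Gamma<1+b$ and*

$$\mu:=\frac{\theta\Gamma}{1+b-\Gamma}<\frac\lambda{1+\lambda}.$$

*Then $L(1)>0$, and $|L(e_\alpha)|\le L(1)$ for all $\alpha$.*

*Proof.* For a marginal $g$, we have $|g_ae_\alpha|_1\ge g_a(\alpha)\ge b$. Since $1-g_a$ is the sum of the other components, $\|1-g_a\|\le\Gamma-b<1$. A geometric series gives $\|1/g_a\|\le1/(1+b-\Gamma)$.

By Bayes' rule, $w(s^{j\to a})=u_{j,a}(s)\,w(s^{j\to*})$, where

$$u_{j,a}(s)=-\theta\,\frac{p(X_j=a\mid z_T,\ s_{V\setminus(T\cup\{j\})})}{p(X_j=a\mid s_{V\setminus\{j\}})}.$$

If $s^{j\to*}$ conflicts with $z_T$, both sides of this identity vanish. As a vector in $a$, the numerator is a marginal when $j\notin T$ and a constant point mass when $j\in T$. The denominator is a marginal. Hence $\|(u_{j,a})_a\|\le\mu$, and

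$$h_{j,a}=\frac{u_{j,a}}{1+\sum_{a'}u_{j,a'}}\qquad\text{satisfies}\qquad\|h_{j,a}\|\le\frac\mu{1-\mu}<\lambda.$$

The function $h_{j,a}$ does not depend on $s_j$, and $w(s^{j\to a})=h_{j,a}(s)\sum_{c\in\mathcal P\cup\{*\}}w(s^{j\to c})$. For every $\alpha$ with $\alpha_j=a\in\mathcal P$, summing over the other entries of $s$ gives

$$L(e_\alpha)=L\big(\lambda^{-1}h_{j,a}\,e_{\alpha^{j\to*}}\big).\tag{8}$$

Let $M=\max_\alpha|L(e_\alpha)|$. Since $w(\varnothing)>0$ and the $e_\alpha$ form a basis, $M>0$. By (8), $|L(e_\alpha)|<M$ for every $\alpha\ne\varnothing$. Therefore $|L(1)|=M>0$.

The same argument applies to every smaller $\theta\ge0$. At $\theta=0$ we have $L(1)=p(z_T)>0$, so $L(1)$ is positive by continuity. ∎

By Proposition 3, the hypothesis of Proposition 4 holds for all sufficiently small $\delta$, uniformly in $V$ and $\xi$. Taking $T=V$ shows that (3) is a kernel. Hence $\delta^*>0$. ∎

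## D Proof of Theorem 4

**Weak interactions.** Fix $\delta<1$, and choose $\lambda$ with $\delta<\lambda/(1+\lambda)$. Use (6) with $r=1$ and with $Q_0$ replaced by the constant vector $(b,\dots,b)$. This vector does not depend on $c$, so we obtain

$$\Gamma\le qb+(1-qb)\big((1+2q\lambda)\Gamma\big)^\Delta .$$

For the field $t\Phi$ we have $qb\to1$ as $t\to0$. Once $(1-qb)(2+4q\lambda)^\Delta<1$, the function $\Gamma$ cannot equal $2$ on $(0,\lambda]$. Thus $\Gamma<2$, and the inequality gives $\Gamma\to1$ uniformly in $V$ and $\xi$. Consequently $\mu\to\theta q=\delta$. Proposition 4 applies for small $t$, and gives $\delta^*(t\Phi)\ge\delta$.

**Complete overlap.** If the labels are independent, the constant kernel $K(y,\cdot)=p$ is exact.

Conversely, let the labels be $\pm1$, and suppose there is an exact kernel at $\delta=1$ on a large cube. If $s_j=*$, then $N_1(s,\cdot)$ is the average of the two distributions $N_1(s^{j\to\pm1},\cdot)$. On the other missing pixels, $p(\cdot\mid s)$ is therefore the equally weighted average of $p(\cdot\mid s^{j\to\pm1})$. Comparing with the law of total probability gives

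$$\mathbb E[X_j\mid s]=0\quad\text{or}\quad X_j\text{ is independent of all other labels given }s.\tag{9}$$

Let $\partial j$ be the set of pixels on which the full conditional distribution of $X_j$ depends. We have $i\in\partial j$ exactly when the mixed second difference of $\log p$ in $i$ and $j$ is not identically zero. This relation is symmetric. Write $X^A=\prod_{i\in A}X_i$.

Suppose $\partial j\ne\emptyset$. By (9), $\mathbb EX_j=0$. Let $A\not\ni j$ be a minimal set with $\mathbb E[X_jX^A]\ne0$. Fourier inversion gives

$$p(X_A)\,\mathbb E[X_j\mid X_A]=2^{-|A|}\,\mathbb E[X_jX^A]\,X^A,$$

which never vanishes. By (9), $\partial j\subset A$. Thus every set that contains $j$ and has a non-zero moment also contains $\partial j$.

Since $\mathbb E[X_j\mid X_{\partial j}]$ is not identically zero, some subset of $\partial j\cup\{j\}$ containing $j$ has a non-zero moment. By what we just proved, it is $\partial j\cup\{j\}$ itself. Applying the same conclusion at $i\in\partial j$ gives $\partial i\subset\partial j\cup\{j\}$.

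Let $j$ be the center of the cube, and let $v$ be a longest vector with $j+v\in\partial j$. Translation invariance gives $j+2v\in\partial(j+v)$. Hence $j+2v\in\partial j$, a contradiction. So $\partial j$ is empty, and by translation invariance the labels are independent. ∎

## E Proof of Theorem 5

We turn the estimates of Appendix C.2 into randomized procedures. We keep $r,D,\lambda,\zeta$ from Proposition 3, and again absorb $y$ into the boundary condition.

**Samplers.** A *sampler of mass $C$* for $g=(g_i)$ takes a partial image $\alpha$. It returns an index $I$, a weight $W\in[-1,1]$ and a partial image $\alpha'$ such that

$$g_ie_\alpha=C\,\mathbb E\big[W\,\mathbf 1\{I=i\}\,e_{\alpha'}\big]\quad\text{for all }i.$$

One exists whenever $\|g\|\le C$. We call a sampler *fast* if its expected time is bounded independently of $V$, $\xi$ and $\alpha$. Partial images are stored in arrays, with a stack of their observed entries, and are modified in place.

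Fast samplers can be combined as follows.

- The mass can be increased by scaling down $W$.
- For a sum, choose a term with probability proportional to its mass. The masses add.
- For a product as in (5), run the samplers in succession and multiply the weights. The masses multiply.
- For a geometric series whose ratio has mass $C<1$, use a geometric number of runs. The mass is $1/(1-C)$.

The indicator vector in (5) has a fast sampler of mass $1+2q\lambda$, which reads one entry of $\alpha$.

**Marginals.** These rules turn (6) into a recursive procedure of mass $1+\zeta$. It first samples $c$ and computes the $Q(\sigma)$ inside $B_r$. It then chooses between $Q_0$, of mass $1-\epsilon$, and the remainder, of mass $\epsilon(1+\zeta)^D$.

The remainder is chosen with probability at most $2q\psi(r)$, and it makes at most $D$ recursive calls. Each call thus has at most $1/2$ children in expectation, so the procedure is fast.

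To check correctness, replace the calls at depth $k$ by the samplers whose existence Proposition 3 guarantees. The modified procedure is correct by induction. It differs from the original with probability at most $2^{-k}$. Let $k\to\infty$.

Every entry of $Q_0$ is at least $b$. Discarding component $a$ in the outermost call therefore gives a fast sampler for $1-g_a$ of mass $1+\zeta-b<1$. Following the proof of Proposition 4, we obtain fast samplers for $\lambda^{-1}h_{j,a}$ of mass $O(\theta)$. Choose $\delta_0$ so that Proposition 4 applies and this mass can be taken to be $1/2$.

**One pixel.** Suppose $z_T$ has been drawn, and let $k\notin T$. The next label must equal $a$ with probability

$$\kappa_a=L(f_a)/L(1),\qquad f_a(s)=p(X_k=a\mid z_T,\ s_{V\setminus T}).$$

Splitting on $s_k$ gives a fast sampler for $f$ of mass $(1+2q\lambda)(1+\zeta)\le1+b/2$. The constant coefficients $f_a(\varnothing)\ge b$ sum to one, so the other coefficients have total absolute value at most $b/2$. Proposition 4 gives $\kappa_a\ge b/2$ for all $a$, and hence also $\kappa_a\le1-b/2$.

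To estimate $\kappa_a$, run the sampler for $f$, with mass increased to $2$, from $\varnothing$. While the current $\alpha$ has an observed entry $j$, stop and return $0$ with probability $1/2$. Otherwise apply the sampler for $\lambda^{-1}h_{j,\alpha_j}$ to $\alpha^{j\to*}$. On reaching $\varnothing$, return $2\cdot\mathbf 1\{I=a\}$ times the product of all weights, where $I$ is the index returned for $f$.

The output lies in $[-2,2]$ and takes constant expected time. Its mean is $\kappa_a$, by iterating (8) and using $|L(e_\alpha)|\le L(1)$. It therefore gives a coin of bias $(2-\kappa_a)/4$.

The algorithm of Huber (2016) turns a coin of unknown bias $t$ with $2t\le1-\epsilon_0$ into a coin of bias $2t$, using $O(1/\epsilon_0)$ flips and operations in expectation. Doubling, complementing and doubling again gives a coin of bias $\kappa_a$. We propose uniform labels $a$ until this coin accepts one, which takes $q$ proposals on average.

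Each pixel is thus sampled exactly in constant expected time, and the total expected time is $O(n)$. ∎
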